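# Sharp Bounds on the Levels at Which the Primal Formula for the Error Bound Modulus Fails in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Shapiro contact assumptions, Wei, Théra and Yao expressed the local error bound modulus of an inequality through Bouligand tangent cones and lower Hadamard directional derivatives at boundary points of the solution set. We drop these assumptions for continuous functions $\varphi$ on $\mathbb R^n$ and bound the set of levels $c$ at which the formula fails for $\varphi\le c$. For almost every $c$, the formula is exact at every point of the level set where a local error bound holds. For $n\ge2$, any null set can consist of exceptional levels. The formula can also certify an error bound that does not exist. For $n\ge 2$, neither failure occurs outside a null set of levels for all differences of convex functions if and only if $n\le3$, and for all piecewise $C^k$ functions if and only if $n\le k+1$. In these ranges the largest Hausdorff dimensions of the exceptional sets are $(n-1)/2$ and $(n-1)/k$. Continuous semialgebraic functions have finitely many exceptional levels. The bounds carry over to compositions with metrically regular $C^1$ mappings from a Banach space to $\mathbb R^n$.

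## 1 Introduction

This paper asks how much of the primal characterization of error bounds in Wei, Théra and Yao [22] survives without its structural assumptions. Error bounds originate with Hoffman [11] and are a basic tool in sensitivity and convergence analysis. Given a continuous function $\varphi$ and a point $\bar x$, put $c=\varphi(\bar x)$ and $S_c=\{\varphi\le c\}$. The local error bound modulus $\tau_\varphi(\bar x)\in[0,+\infty]$ is the infimum of the constants $L>0$ such that $\mathbf d(x,S_c)\le L[\varphi(x)-c]_+$ near $\bar x$. By [22, Theorem 4.2],

$$
\tau_\varphi(\bar x)=\limsup_{a\to\bar x,\ a\in\operatorname{bd}S_c}\mathbf e\big(\{h:\varphi'_H(a;h)\le1\},\,T^B(S_c,a)\big),\tag{1.1}
$$

provided that the epigraph of $\varphi$ has the Shapiro first order contact property at $(\bar x,c)$ and $S_c$ has it around $\bar x$. This covers $f\circ g$ with $f$ continuous and convex and $g$ a metrically regular $C^1$ mapping [22, Theorem 4.5]. That paper ends by asking for broader nonconvex classes in which its results hold.

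The related results known to us are of three kinds.

- Slope criteria apply to all lower semicontinuous functions, but use points outside the solution set [1, 13].
- Criteria at solution points are known to be sufficient under convexity or a substitute for it [14, 21, 22, 23]. Li, Meng and Yang [15] give a one-sided estimate of this kind for Lipschitz regular functions, and an exact formula using infeasible points for lower-$C^1$ functions. Han [9] obtains the exact constant in finite dimensions when the minimal directional derivative over feasible unit directions is positive.
- Nonsmooth Sard theorems yield error bounds at most levels [2, 3, 12, 18], but do not address (1.1).

In $\mathbb R^n$ the right side of (1.1) never exceeds the left. The formula can therefore fail in two ways: it may underestimate a finite modulus, or it may be finite when there is no error bound. Our first result (Theorem 4.1) is that **for every continuous function on $\mathbb R^n$, the first failure is confined to a null set of levels**. The conclusion holds at all points of each remaining level. For $n\ge2$, "null" cannot be replaced by any smaller class of sets.

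The second failure depends on the dimension. Let $\Sigma(\varphi)$ be the set of levels at which either failure occurs. For $n\ge2$ we prove the following. Here DC means a difference of convex functions, and $\mathcal H^s$ is Hausdorff measure.

| Class of $\varphi$ on $\mathbb R^n$ | Upper bound on $\Sigma(\varphi)$ | Example |
|---|---|---|
| continuous definable | finite | nonempty |
| piecewise $C^k$, $n\le k+1$ | $\mathcal H^{(n-1)/k}$-null | dimension $(n-1)/k$ |
| DC, $n\le3$ | $\mathcal H^{(n-1)/2}$-null | dimension $(n-1)/2$ |
| piecewise $C^k$, $n\ge k+2$ | none | all of $\mathbb R$ |
| DC, $n\ge4$ | none | all of $\mathbb R$ |
| Lipschitz | none | all of $\mathbb R$ |

For instance, there is a minimum of three $C^2$ functions on $\mathbb R^4$ for which the excess in (1.1) is at most $1$ everywhere, yet every level contains a point without an error bound. We also find the worst ratio of the two sides of (1.1) among Lipschitz functions with a prescribed Clarke subdifferential at $\bar x$ (Theorem 4.2).

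Several ideas are borrowed. The proof of Theorem 4.1 passes successively through sublevel sets, as in Drusvyatskiy, Ioffe and Lewis [6], with a penalty of Ekeland type [7]. The use of stratifications follows [3]. Rataj and Zajíček [18] studied Clarke critical values by restricting a DC function to the DC surfaces carrying its kinks, and we apply their device to a larger set of points. The smooth pieces in Theorem 4.4 come from a construction in the style of Whitney [24].

Section 2 fixes notation and records the results we quote. Section 3 reduces composite inequalities to their outer functions and proves two tangential estimates. Section 4 contains the theorems and examples.

## 2 Preliminaries

Let $X$ be a Banach space. We write $B(x,r)$ for an open ball, $\mathbf d$ for distance, and $\mathbf e(C,D)=\sup_{x\in C}\mathbf d(x,D)$ for the Hausdorff–Pompeiu excess. Unless specified otherwise, $\mathbb R^n$ carries an arbitrary norm, with dual norm $\|\cdot\|_*$.

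Let $S$ be closed and $a\in S$. The Bouligand cone $T^B(S,a)$ consists of the limits of $(a_j-a)/t_j$ with $a_j\in S$ and $t_j\downarrow0$. The Clarke cone $T^C(S,a)$ consists of those $h$ for which $\mathbf d(z+th,S)/t\to0$ as $S\ni z\to a$ and $t\downarrow0$. In finite dimensions,

$$
\mathbf d(h,T^B(S,a))=\liminf_{t\downarrow0}\frac{\mathbf d(a+th,S)}t.\tag{2.1}
$$

See [19, Example 8.53]; the formula follows from compactness for any norm. Also in finite dimensions, $T^C(S,a)$ is the polar of the limiting normal cone [19, Theorem 6.28].

For continuous $\varphi:X\to\mathbb R$, put $S_c=\{\varphi\le c\}$ and

$$
\varphi'_H(a;h)=\liminf_{t\downarrow0,\ h'\to h}\frac{\varphi(a+th')-\varphi(a)}t.
$$

The epigraph of $\varphi'_H(a;\cdot)$ is $T^B(\operatorname{epi}\varphi,(a,\varphi(a)))$. If $\varphi$ is locally Lipschitz, $\partial\varphi$ denotes its Clarke subdifferential, and by [4, Theorem 2.4.9],

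$$
T^C(\operatorname{epi}\varphi,(a,\varphi(a)))=\{(v,s):\langle\xi,v\rangle\le s\ \text{ for all }\xi\in\partial\varphi(a)\}.\tag{2.2}
$$

Define

$$
\mathbf e_\varphi(a)=\mathbf e\big(\{h:\varphi'_H(a;h)\le1\},T^B(S_{\varphi(a)},a)\big),
$$

$$
\alpha_\varphi(\bar x)=\inf_{r>0}\ \sup\{\mathbf e_\varphi(a):a\in B(\bar x,r),\ \varphi(a)=\varphi(\bar x)\}.
$$

If $a$ is interior to $S_{\varphi(a)}$, then $\mathbf e_\varphi(a)=0$. Hence $\alpha_\varphi(\bar x)$ is the right side of (1.1). As in [22], the value $a=\bar x$ is allowed. An upper limit over the empty set is read as $0$.

**Definition 2.1.** For continuous $\varphi:\mathbb R^n\to\mathbb R$, let

$$
\begin{aligned}
\Sigma_{\rm fin}(\varphi)&=\{\varphi(x):\ \alpha_\varphi(x)<\tau_\varphi(x)<+\infty\ \text{ for some norm on }\mathbb R^n\},\\
\Sigma_\infty(\varphi)&=\{\varphi(x):\ \alpha_\varphi(x)<\tau_\varphi(x)=+\infty\}.
\end{aligned}
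$$

The second set does not depend on the norm. The elements of $\Sigma(\varphi)=\Sigma_{\rm fin}(\varphi)\cup\Sigma_\infty(\varphi)$ are the *exceptional levels* of $\varphi$.

The next lemma is elementary; compare [15, Theorem 3.1] and [22, Theorem 4.1(i)]. It shows that (1.1) holds at all points of every nonexceptional level.

**Lemma 2.1.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be continuous. Then $\alpha_\varphi\le\tau_\varphi$. If $\varphi$ is differentiable at $a$ and $\nabla\varphi(a)\ne0$, then $\mathbf e_\varphi(a)=1/\|\nabla\varphi(a)\|_*$.*

**Proof.** Suppose that $\mathbf d(\cdot,S_c)\le L[\varphi-c]_+$ on an open set containing $a$, where $\varphi(a)=c$. If $\varphi'_H(a;h)\le1$, there are $t_j\downarrow0$ and $h_j\to h$ with $\varphi(a+t_jh_j)-c\le(1+o(1))t_j$. Hence $\mathbf d(a+t_jh,S_c)\le(L+o(1))t_j$, and (2.1) gives $\mathbf e_\varphi(a)\le L$. For the second assertion, the tangent cone is the half-space $\{h:\langle\nabla\varphi(a),h\rangle\le0\}$. ∎

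A function on $\mathbb R^n$ is *DC* if it is a difference of two finite convex functions. Functions of class $C^2$ are DC, and the class is closed under finite minima and under composition with mappings having DC components [10].

For an integer $k\ge1$, a continuous $\varphi$ is *piecewise $C^k$* if there are $\varphi_1,\dots,\varphi_m\in C^k(\mathbb R^n)$ with $\varphi(x)\in\{\varphi_1(x),\dots,\varphi_m(x)\}$ for all $x$. By [20, Chapter 4], such a function is locally Lipschitz and

$$
\partial\varphi(x)\subseteq\operatorname{conv}\{\nabla\varphi_i(x):\varphi_i(x)=\varphi(x)\}.\tag{2.3}
$$

*Definable* refers to an o-minimal structure on the real field [5]. Semialgebraic functions are definable.

We quote three Morse–Sard theorems.

**Lemma 2.2.** *Let $w$ be a real function on an open set $U\subseteq\mathbb R^d$, $d\ge1$. Let $C$ be the set of points where $w$ is differentiable with zero derivative.*

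1. *If $w$ is $C^k$ with $k\ge1$, then $\mathcal H^{d/k}(w(C))=0$* [8, 3.4.3].
2. *If $U=\mathbb R$ and $w$ is DC, then $\mathcal H^{1/2}(w(C))=0$* [16].
3. *If $U=\mathbb R^2$ and $w$ is DC, then $\mathcal H^1(w(C))=0$* (Landis; proved in full in [17]).

## 3 Metric regularity and two tangential estimates

A mapping $g$ is *metrically regular* at $\bar x$ if, for some $\kappa$, one has $\mathbf d(x,g^{-1}(y))\le\kappa\|g(x)-y\|$ for all $(x,y)$ near $(\bar x,g(\bar x))$. For $C^1$ mappings between Banach spaces, this is equivalent to surjectivity of $\nabla g(\bar x)$. When the range is $\mathbb R^n$, composing with such a mapping amounts to changing the norm.

**Proposition 3.1.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous, and let $g:X\to\mathbb R^n$ be $C^1$ and metrically regular at $\bar x$. Put $A=\nabla g(\bar x)$ and give $\mathbb R^n$ the norm $\|y\|=\inf\{\|h\|:Ah=y\}$. Then*

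$$
\tau_{f\circ g}(\bar x)=\tau_f(g(\bar x)),\qquad\alpha_{f\circ g}(\bar x)=\alpha_f(g(\bar x)).
$$

*Moreover, for $a$ near $\bar x$ and $c=f(g(a))$,*

$$
\mathbf e_{f\circ g}(a)=\mathbf e\big(\{h:f'_H(g(a);\nabla g(a)h)\le1\},\ \nabla g(a)^{-1}T^B(\{f\le c\},g(a))\big).\tag{3.1}
$$

**Proof.** Let $R$ be a linear right inverse of $A$. First suppose that $g=A$. Any sequence $y_j\to Ah$ lifts to $h+R(y_j-Ah)\to h$. Hence

$$
(f\circ A)'_H(a;h)=f'_H(Aa;Ah),\qquad T^B(A^{-1}C,a)=A^{-1}T^B(C,Aa)
$$

for closed $C\ni Aa$. Also $\mathbf d(x,A^{-1}C)=\mathbf d(Ax,C)$ for every nonempty $C$, and $A$ maps open balls onto open balls of the same radius. All the assertions follow in this case.

In general, put $\Phi(x)=x+R(g(x)-Ax)$. Then $g=A\circ\Phi$ and $\nabla\Phi(\bar x)=I$, so $\Phi$ is a $C^1$ diffeomorphism near $\bar x$. It transports Bouligand cones and lower Hadamard derivatives at $a$ through $\nabla\Phi(a)$, which gives (3.1). On shrinking neighborhoods, the Lipschitz constants of $\Phi$ and $\Phi^{-1}$ tend to $1$. Thus composition with $\Phi$ changes neither $\tau$ nor $\alpha$ at the reference point. ∎

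The next estimate is the main tool. If an error bound constant is valid at many levels and is nearly attained, then the excess nearly attains it at one of those levels.

**Proposition 3.2.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be continuous, let $0<\ell<L$, and let $\varphi(x)=c+s$ with $s>0$. Let $G\subseteq[c,c+s)$ contain $c$ and have outer Lebesgue measure greater than $s/2$. Suppose that $\mathbf d(x,S_c)\ge\ell s$ and*

$$
\mathbf d(y,S_t)\le L[\varphi(y)-t]_+\qquad\text{for all }t\in G,\ y\in B(x,2Ls).\tag{3.2}
$$

*Then some $a\in B(x,2Ls)$ satisfies $\varphi(a)\in G$ and $\mathbf e_\varphi(a)\ge L-8(L-\ell)$.*

**Proof.** Put $\delta=(L-\ell)/L\in(0,1)$, $M=(1+\delta)L=2L-\ell$ and $r(y)=\|y-x\|$. Nearest points to $x$ in $S_t$ may vary irregularly with $t$, so we use the larger compact sets

$$
Q_t=\{y\in S_t:\ r(y)\le Ms,\ \ r(y)\le r(z)+\delta\|z-y\|\ \text{ for all }z\in S_t\},\qquad t\in G.
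$$

*Step 1: a selection of bounded variation.* Set $a(c+s)=x$. We claim that there are points $a(t)\in Q_t$, $t\in G$, such that

$$
r(a(t))+\delta\|a(t)-a(t')\|\le r(a(t'))+M(t'-t)\tag{3.3}
$$

whenever $t<t'$ belong to $G\cup\{c+s\}$.

First take finitely many levels $t_1<\dots<t_m$ in $G$, and put $t_{m+1}=c+s$ and $y_{m+1}=x$. Suppose that $y_{i+1}\in S_{t_{i+1}}$ has been chosen with $r(y_{i+1})\le M(c+s-t_{i+1})$. By (3.2), some $z\in S_{t_i}$ satisfies $\|z-y_{i+1}\|\le L(t_{i+1}-t_i)$. Let $y_i$ minimize $r+\delta\|\cdot-y_{i+1}\|$ over $S_{t_i}$. Comparison with $z$ gives

$$
r(y_i)+\delta\|y_i-y_{i+1}\|\le r(y_{i+1})+M(t_{i+1}-t_i).
$$

In particular $r(y_i)\le M(c+s-t_i)$, so the induction continues. Minimality and the triangle inequality give $y_i\in Q_{t_i}$. Summing the displayed inequalities gives (3.3) for all pairs of these levels.

Thus the conditions (3.3) define closed subsets of the nonempty compact product $\prod_{t\in G}Q_t$ with the finite intersection property. The claim follows.

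*Step 2: choice of a level.* Put $\psi(t)=r(a(t))+Mt$. By (3.3),

$$
\delta\|a(t')-a(t)\|\le\psi(t')-\psi(t)\qquad(t<t').\tag{3.4}
$$

Extend $\psi$ to a nondecreasing function on $[c,c+s]$, and put $\kappa=4(L-\ell)$. Since $r(a(c))\ge\ell s$,

$$
\int_c^{c+s}\psi'\le\psi(c+s)-\psi(c)\le(M-\ell)s=\kappa s/2.
$$

So $\psi'$ exists and is at most $\kappa$ outside a set of measure at most $s/2$. Only countably many points of $G$ are isolated from the right in $G$. Hence there are $t\in G$ with $\psi'(t)\le\kappa$ and $t_j\in G$ strictly decreasing to $t$. Write $a=a(t)$. By (3.4), after passing to a subsequence,

$$
\frac{a(t_j)-a}{t_j-t}\to h,\qquad\delta\|h\|\le\kappa.
$$

*Step 3: the excess at $a$.* We have $a\ne x$, because $\varphi(a)\le t<\varphi(x)$. If $a$ were interior to $S_t$, moving it slightly towards $x$ would contradict $a\in Q_t$, since $\delta<1$. Therefore $\varphi(a)=t$. As $\varphi(a(t_j))\le t_j$, it follows that $\varphi'_H(a;h)\le1$.

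The function $p(v)=r'(a;v)+\delta\|v\|$ is $(1+\delta)$-Lipschitz. It is nonnegative on $T^B(S_t,a)$, because $a\in Q_t$. Since $r$ is convex and Lipschitz, $r'(a;h)=\psi'(t)-M$, and so $p(h)\le2\kappa-M$. Consequently

$$
\mathbf e_\varphi(a)\ge\mathbf d(h,T^B(S_t,a))\ge\frac{M-2\kappa}{1+\delta}\ge L-2\kappa=L-8(L-\ell).\qquad∎
$$

The second estimate concerns a single level. A condition along one direction takes the place of the Shapiro property.

**Proposition 3.3.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be continuous, $c=\varphi(\bar x)$ and $0<\theta\le1$. If $(v,1)$ and $(-v,-\theta)$ belong to $T^C(\operatorname{epi}\varphi,(\bar x,c))$, then $\tau_\varphi(\bar x)\le\alpha_\varphi(\bar x)/\theta<+\infty$.*

**Proof.** Use the sum norm on $\mathbb R^n\times\mathbb R$ and fix $\varepsilon\in(0,\theta)$. Let $x\notin S_c$ be close to $\bar x$, and put $t=(\varphi(x)-c)/(\theta-\varepsilon)$. Some $(x',r')\in\operatorname{epi}\varphi$ lies within $\varepsilon t$ of $(x-tv,\varphi(x)-\theta t)$. Then $r'\le c$, so

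$$
\mathbf d(x-tv,S_c)\le\varepsilon t.\tag{3.5}
$$

In particular $\tau_\varphi(\bar x)$ is finite, and so is $\alpha_\varphi(\bar x)$ by Lemma 2.1. Fix a real $\beta>\alpha_\varphi(\bar x)$.

Let $a$ be close to $\bar x$ with $\varphi(a)=c$. By the definition of $T^C$ and (2.1), some $(v',s')$ within $\varepsilon$ of $(v,1)$ satisfies $\varphi'_H(a;v')\le s'$. Since $s'>0$ and $\mathbf e_\varphi(a)\le\beta$, homogeneity gives

$$
\mathbf d(v,T^B(S_c,a))\le\gamma:=\varepsilon+\beta(1+\varepsilon).
$$

This inequality is trivial when $\varphi(a)<c$.

Now let $y$ be close to $\bar x$ and let $a$ be a nearest point to $y$ in $S_c$. For $u>0$,

$$
\mathbf d(y+uv,S_c)-\mathbf d(y,S_c)\le\mathbf d(a+uv,S_c).
$$

By (2.1), the Lipschitz function $\mathbf d(\cdot,S_c)$ has lower Dini derivative at most $\gamma$ in direction $v$ throughout a neighborhood of $\bar x$. Integrating from $x-tv$ to $x$ and using (3.5) gives $\mathbf d(x,S_c)\le(\varepsilon+\gamma)t$. Thus $\tau_\varphi(\bar x)\le(\varepsilon+\gamma)/(\theta-\varepsilon)$. Let $\varepsilon\downarrow0$ and $\beta\downarrow\alpha_\varphi(\bar x)$. ∎

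## 4 Main results

We first treat general continuous functions, then structured classes, and finally composite inequalities.

**Theorem 4.1.**

(i) *For every continuous $\varphi:\mathbb R^n\to\mathbb R$, the set $\Sigma_{\rm fin}(\varphi)$ is Lebesgue null. Thus, for almost every $c$, formula (1.1) holds in every norm at every point of $\varphi^{-1}(c)$ where a local error bound exists.*

(ii) *For every null set $N\subseteq\mathbb R$, there is a function $\varphi$ on the Euclidean plane, which is a coordinate of a bi-Lipschitz homeomorphism, such that*

$$
\varphi(0,c)=c,\qquad\alpha_\varphi(0,c)=1,\qquad\tfrac{13}{12}\le\tau_\varphi(0,c)\le\tfrac32\qquad\text{for all }c\in N.
$$

**Proof.** (i) If two norms agree up to a factor $1+\varepsilon$, so do the corresponding values of $\alpha_\varphi$ and of $\tau_\varphi$. A countable family of norms approximates every norm in this sense. It therefore suffices to consider one fixed norm.

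Let $c=\varphi(\bar x)$ with $\alpha_\varphi(\bar x)<\tau_\varphi(\bar x)<+\infty$. Choose rationals $\ell,L$ with

$$
0<\ell<\tau_\varphi(\bar x)<L,\qquad\alpha_\varphi(\bar x)<L-8(L-\ell).
$$

Then choose $V\ni\bar x$ from a fixed countable base of open sets so that

$$
\mathbf d(\cdot,S_c)\le L[\varphi-c]_+\ \text{ on }V,\qquad\mathbf e_\varphi<L-8(L-\ell)\ \text{ on }V\cap\varphi^{-1}(c).\tag{4.1}
$$

If the assertion fails, a single triple $(\ell,L,V)$ serves a set $G_0$ of levels of positive outer measure. The Lebesgue density theorem, applied to a measurable hull, gives $c\in G_0$ at which $G_0$ has outer density one. Let $\bar x\in V$ be the associated point.

Since $\tau_\varphi(\bar x)>\ell$, there are $x_j\to\bar x$ with $s_j=\varphi(x_j)-c>0$ and $\mathbf d(x_j,S_c)>\ell s_j$. By continuity, $s_j\to0$. For large $j$, we have $B(x_j,2Ls_j)\subseteq V$, and $G_0\cap[c,c+s_j)$ has outer measure greater than $s_j/2$. Proposition 3.2 gives $a\in V$ with $\varphi(a)\in G_0$ and $\mathbf e_\varphi(a)\ge L-8(L-\ell)$. This contradicts (4.1) at the level $\varphi(a)$.

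(ii) For $j\ge1$, put $r_j=4^{-j}$ and choose an open set $U_j\supseteq N$ of measure less than $r_j$. Define

$$
m_j(t)=\int_0^t\mathbf 1_{\mathbb R\setminus U_j},\qquad b_j(t)=\tfrac12\mathbf d(m_j(t),2r_j\mathbb Z).
$$

Then $b_j$ is $\frac12$-Lipschitz, takes values in $[0,r_j/2]$, and is locally constant on $U_j$. Let $\chi$ be a smooth odd function supported in $\{1<|x|<2\}$, with $|\chi|\le1$ and $\chi(3/2)=1$. Put

$$
u(x,t)=t+\sum_{j\ge1}\chi(2^jx)\,b_j(t).
$$

For each $x$ at most one term is nonzero. Hence the difference quotients of $u(x,\cdot)$ lie in $[\frac12,\frac32]$, and for a constant $C$,

$$
|u(x,t)-t|\le x^2,\qquad|\partial_xu(x,t)|\le C\min\{|x|,1\}.\tag{4.2}
$$

So $(x,t)\mapsto(x,u(x,t))$ is a bi-Lipschitz homeomorphism. Write its inverse as $(x,y)\mapsto(x,\varphi(x,y))$. Then $S_c=\{y\le u(x,c)\}$, and moving vertically shows that $\tau_\varphi\le\frac32$ everywhere.

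Fix $c\in N$. Near any point of $\varphi^{-1}(c)$ with $x\ne0$, we have $\varphi(x,y)=c+y-u(x,c)$. Thus $\mathbf e_\varphi\le1$ there by Lemma 2.1. By (4.2), $\varphi$ is differentiable at $(0,c)$ with gradient $(0,1)$. Hence $\alpha_\varphi(0,c)=1$.

On $[c,c+3r_j]$, the function $m_j$ increases by at least $2r_j$, so $b_j$ takes both values $0$ and $r_j/2$. Some $s_j\in(0,3r_j]$ therefore satisfies

$$
|b_j(c+s_j)-b_j(c)|\ge r_j/4\ge s_j/12.
$$

For a suitable sign in $x_j=\pm\frac32\,2^{-j}$, the point $z_j=(x_j,u(x_j,c+s_j))$ lies at least $\frac{13}{12}s_j$ above the graph of $u(\cdot,c)$. We have $z_j\to(0,c)$, and by (4.2) the slope of this graph tends to $0$ as $x\to0$. Hence $\mathbf d(z_j,S_c)\ge(\frac{13}{12}-o(1))s_j$, while $\varphi(z_j)-c=s_j$. ∎

Adding dummy variables extends (ii), and the planar examples below, to every $n\ge2$ by Proposition 3.1.

We next locate the points at which (1.1) can fail. For a nonempty compact convex set $K\subseteq\mathbb R^n$, put

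$$
\rho(K)=\sup\{\lambda\ge1:K\cap\lambda K\ne\emptyset\}.
$$

Then $\rho(K)=+\infty$ exactly when $0\in K$. Also $\rho(K)>1$ exactly when $0\in\operatorname{aff}K$. Indeed, if $0\in\operatorname{aff}K$, a slight dilation of a relative interior point stays in $K$, and the converse is immediate.

**Theorem 4.2.**

(i) *Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz and $K=\partial\varphi(\bar x)$. If $0\notin K$, then*

$$
\alpha_\varphi(\bar x)\le\tau_\varphi(\bar x)\le\rho(K)\,\alpha_\varphi(\bar x)<+\infty.
$$

*Formula (1.1) holds whenever $K$ is a singleton or $0\notin\operatorname{aff}K$.*

(ii) *Let $n\ge2$, and let $K$ be compact and convex, not a singleton, with $0\in\operatorname{aff}K$. Then some Lipschitz $\varphi$ satisfies $\partial\varphi(0)=K$, $0<\alpha_\varphi(0)<+\infty$ and $\tau_\varphi(0)=\rho(K)\,\alpha_\varphi(0)$. In particular, (1.1) fails for it at $0$.*

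**Proof.** (i) Let $0\notin K$ and $\lambda>\rho(K)$. Strict separation of $K$ and $\lambda K$ gives $v$ with

$$
\max_{\xi\in K}\langle\xi,v\rangle<\lambda\min_{\xi\in K}\langle\xi,v\rangle.
$$

Since $\lambda>1$, the minimum is positive. Scale $v$ so that the maximum is $1$. By (2.2), Proposition 3.3 applies with $\theta=1/\lambda$. Letting $\lambda\downarrow\rho(K)$ proves the inequalities, and hence (1.1) when $0\notin\operatorname{aff}K$.

It remains to consider $K=\{0\}$. Put $c=\varphi(\bar x)$. If $\bar x$ is interior to $S_c$, both sides of (1.1) vanish. Otherwise fix $\varepsilon>0$, so that $\varphi$ is $\varepsilon$-Lipschitz near $\bar x$. Take $x\notin S_c$ arbitrarily close to $\bar x$, a nearest point $a\in S_c$, and $h=x-a$. By (2.1), $\mathbf d(h,T^B(S_c,a))=\|h\|$, while $\varphi'_H(a;h)\le\varepsilon\|h\|$. Thus $\mathbf e_\varphi(a)\ge1/\varepsilon$, and both sides of (1.1) are infinite.

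(ii) Put $\theta=1/\rho(K)\in[0,1)$. There is $\xi\in K\setminus\{0\}$ with $\theta\xi\in K$; when $\theta>0$ this follows from compactness. The support function $\sigma$ of $K-\xi$ satisfies

$$
\sigma(z)\ge\max\{0,-(1-\theta)\langle\xi,z\rangle\}.\tag{4.3}
$$

Let $\psi_j(z)=\min\{0,\sigma(z)+\|z\|/j-1\}$. This function takes values in $[-1,0]$ and is supported in $D_j=\{\sigma+\|\cdot\|/j\le1\}$, on which $\|z\|\le j$.

Choose $e\ne0$ and $u$ with $\langle\xi,e\rangle=0$ and $\langle\xi,u\rangle=1$. Put

$$
M=\frac1{1-\theta},\qquad M_j=M+\frac1j,\qquad r_j=4^{-j},\qquad x_j=2^{-j}e+M_jr_ju.
$$

For $j\ge j_0$ with $j_0$ large, the compact sets $x_j+r_jD_j$ are disjoint and accumulate only at $0$. Define the Lipschitz function

$$
\varphi(x)=\langle\xi,x\rangle+\sum_{j\ge j_0}r_j\,\psi_j\big((x-x_j)/r_j\big).
$$

On the $j$th set, $\partial\varphi$ lies within distance $1/j$ of $K$, and $\partial\varphi(x_j)\supseteq K$. At all other nonzero points, $\partial\varphi=\{\xi\}$. Clarke's gradient formula and upper semicontinuity give $\partial\varphi(0)=K$.

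Let $x=x_j+r_jz$ with $z\in D_j$. By (4.3), $\langle\xi,z\rangle\ge-M$, and

$$
\langle\xi,x\rangle\ge\varphi(x)\ge r_j\big(M_j-1+\theta\langle\xi,z\rangle\big)\ge r_j/j>0.
$$

Hence $S_0=\{\langle\xi,\cdot\rangle\le0\}$, and $\varphi=\langle\xi,\cdot\rangle$ near every nonzero boundary point. Also $\nabla\varphi(0)=\xi$, since $r_j=o(2^{-j})$. Thus $\alpha_\varphi(0)=1/\|\xi\|_*$. Finally,

$$
\frac{\mathbf d(x_j,S_0)}{\varphi(x_j)}=\frac{M_j}{(M_j-1)\|\xi\|_*}\longrightarrow\rho(K)\,\alpha_\varphi(0).
$$

When $\rho(K)$ is finite, (i) gives the reverse inequality. ∎

For locally Lipschitz $\varphi$, Theorem 4.2 gives $\Sigma(\varphi)\subseteq\varphi(Z)$, where

$$
Z=\{x:\ \partial\varphi(x)\text{ is not a singleton and }0\in\operatorname{aff}\partial\varphi(x)\}.
$$

Smooth critical points do not belong to $Z$. This is why $n-1$ replaces the Morse–Sard dimension $n$ in the next theorem.

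**Theorem 4.3.** *Let $n\ge2$ and let $\varphi:\mathbb R^n\to\mathbb R$ be continuous.*

(i) *If $\varphi$ is definable, then $\Sigma(\varphi)$ is finite.*

(ii) *If $\varphi$ is piecewise $C^k$, then $\mathcal H^{(n-1)/k}(\Sigma(\varphi))=0$.*

(iii) *If $\varphi$ is DC and $n\le3$, then $\mathcal H^{(n-1)/2}(\Sigma(\varphi))=0$.*

**Proof.** (i) The set $\operatorname{epi}\varphi$ has a finite definable $C^1$ Whitney stratification [5, 4.8]. On each stratum, the height $(x,r)\mapsto r$ has finitely many critical values, since its critical set is a finite union of connected $C^1$ cells. Suppose that $c=\varphi(\bar x)$ is not one of these values. Then the tangent space $T$ of the stratum through $(\bar x,c)$ contains a vector $(v,1)$.

A Fréchet normal to the epigraph at any point is orthogonal to the stratum through that point. By Whitney's condition (a), all limiting normals at $(\bar x,c)$ are orthogonal to $T$. Hence $\pm(v,1)\in T^C(\operatorname{epi}\varphi,(\bar x,c))$. Proposition 3.3 with $\theta=1$ and Lemma 2.1 give (1.1) in every norm.

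(ii) For $J\subseteq\{1,\dots,m\}$ with $|J|\ge2$, let $M_J$ be the set where the $\varphi_i$, $i\in J$, coincide and have affinely independent gradients. If nonempty, it is a $C^k$ submanifold of dimension $n-|J|+1\le n-1$.

Given $x\in Z$, choose active indices $J$ whose gradients form an affine basis of the affine hull of all active gradients. By (2.3), $|J|\ge2$ and $x\in M_J$, and there are real $\lambda_i$ with

$$
\sum_{i\in J}\lambda_i=1,\qquad\sum_{i\in J}\lambda_i\nabla\varphi_i(x)=0.
$$

Thus $\varphi(x)$ is a critical value of the common restriction of the $\varphi_i$, $i\in J$, to $M_J$. Apply Lemma 2.2(1) in countably many charts. Manifolds of dimension zero contribute only countably many values.

(iii) Write $\varphi=p-q$ with $p,q$ convex, and put $u=p+q+\|\cdot\|_2^2$. Fix $x\in Z$, and let $W$ be the linear space parallel to $\operatorname{aff}\partial u(x)$. It is also parallel to $\operatorname{aff}(\partial p(x)-\partial q(x))$. The latter set contains $\operatorname{aff}\partial\varphi(x)$, hence $0$, and so equals $W$. It follows that $j=\dim W\ge1$ and

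$$
\varphi'(x;h)=0\qquad\text{for all }h\in W^\perp.\tag{4.4}
$$

After permuting coordinates, write $x=(z,t)\in\mathbb R^{n-j}\times\mathbb R^j$, where projection onto $\mathbb R^j$ is bijective on $W$. The projection of $\partial u(x)$ has nonempty interior. It therefore contains points $s_0\in\mathbb Q^j$ and $s_i=s_0+\varepsilon e_i$, $1\le i\le j$, where $\varepsilon>0$ is rational and the $e_i$ are the standard basis vectors. For $0\le i\le j$, let $\zeta_i$ be the unique vector with $(\zeta_i,s_i)\in\partial u(x)$.

The functions

$$
\mu_i(z')=\min_{t'\in\mathbb R^j}\big(u(z',t')-\langle s_i,t'\rangle\big)
$$

are finite and convex. For $z'=z$ the minimum is attained at $t$, and

$$
\partial\mu_i(z)=\{\zeta:(\zeta,s_i)\in\partial u(x)\}=\{\zeta_i\}.
$$

Hence the mapping

$$
\Gamma(z')=\Big(z',\ \varepsilon^{-1}\big(\mu_0(z')-\mu_i(z')\big)_{i=1}^j\Big)
$$

has DC components, satisfies $\Gamma(z)=x$, and is differentiable at $z$. The range of $\nabla\Gamma(z)$ is orthogonal to the vectors $(\zeta_i-\zeta_0,\varepsilon e_i)$, which form a basis of $W$. By (4.4) and local Lipschitz continuity, the DC function $\varphi\circ\Gamma$ has zero derivative at $z$.

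The mapping $\Gamma$ depends only on the permutation, $j$, $s_0$ and $\varepsilon$, so only countably many such mappings occur. When $j=n$, it represents a single point. Otherwise $1\le n-j\le n-1\le2$, and Lemma 2.2(2) or (3) applies. ∎

The exponents in (ii) and (iii) cannot be lowered. Once they exceed $1$, every level can be exceptional.

**Theorem 4.4.** *Let $n\ge2$ and $k\ge1$. There is a minimum $\varphi$ of three $C^k$ functions on Euclidean $\mathbb R^n$ such that $\mathbf e_\varphi\le1$ everywhere and:*

(i) *if $n\ge k+2$, then $\Sigma_\infty(\varphi)=\mathbb R$;*

(ii) *if $n\le k+1$, then $\Sigma_\infty(\varphi)$ has Hausdorff dimension $(n-1)/k$.*

*For $k\ge2$, this function is DC.*

The function is a ridge with small flat terraces cut into its crest. The following lemma shows that the excess does not detect the terraces.

**Lemma 4.1.** *Let $w,b\in C^1(\mathbb R^{n-1})$, with $b\ge0$ and $w$ locally constant on $\{b>0\}$. On Euclidean $\mathbb R^{n-1}\times\mathbb R$, put*

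$$
\varphi(x,y)=\min\{w(x),\ w(x)+b(x)+y,\ w(x)+b(x)-y\}.\tag{4.5}
$$

*Then $\mathbf e_\varphi\le1$ everywhere.*

**Proof.** Let $a=(x,y)$, $c=\varphi(a)$ and $\varphi'_H(a;h)\le1$. This derivative is the least of the derivatives of the active pieces in direction $h$. Suppose that one of the last two pieces attains it. That piece has gradient of norm at least $1$, and its sublevel set at level $c$ lies in $S_c$. Lemma 2.1 gives $\mathbf d(h,T^B(S_c,a))\le1$.

Suppose now that the first piece is active, so that $|y|\le b(x)$. If $b(x)>0$, then $\varphi\le w=c$ near $a$, and the tangent cone is the whole space. If $b(x)=0$, then $y=0$ and $\nabla b(x)=0$. All three pieces are then active, and the gradient of the first is the average of the other two. So the previous case applies. ∎

**Proof of Theorem 4.4.** Put $d=n-1$. Given integers $m_j\ge2$, let $N_j=m_j^d$, $\ell_0=1$ and $\ell_j=\ell_{j-1}/(4m_j)$. We will choose the $m_j$ and numbers $\delta_j>0$ so that

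$$
N_{j+1}\delta_{j+1}\le\delta_j,\qquad N_j\delta_j=O(j^{-3}\ell_j^k).\tag{4.6}
$$

*Construction.* The only cube of generation $0$ is $[0,1]^d$. Divide each cube of generation $j-1$ into $(2m_j)^d$ cells of side $2\ell_j$. Call the concentric closed cube of side $\ell_j$ in a cell its *core*. In each parent, select $N_j$ cores as cubes of generation $j$ and label them $0,\dots,N_j-1$. Select one further core as a *terrace* of generation $j$ and label it $2N_j$. Terraces are not subdivided.

Fix a smooth $\eta\ge0$ supported in $(-1,1)^d$ and equal to $1$ near $[-\frac12,\frac12]^d$. Write $z_Q$ and $i(Q)$ for the center and label of a selected core $Q$. Put $h_j=\ell_j^k/(4j^2)$ and

$$
w_j(x)=\delta_j\sum_Q i(Q)\,\eta\Big(\frac{x-z_Q}{\ell_j}\Big),\qquad
b_j(x)=h_j\sum_P\eta\Big(\frac{2(x-z_P)}{\ell_j}\Big).
$$

Here $Q$ runs over the cubes and terraces of generation $j$, and $P$ runs over its terraces. Within each sum the supports are disjoint. Thus $\|w_j\|_{C^k}=O(j^{-3})$ and $\|b_j\|_{C^k}=O(j^{-2})$, so $w=\sum w_j$ and $b=\sum b_j$ are $C^k$.

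On a terrace of generation $j$, the functions $w_1,\dots,w_j$ are constant and all later $w_l$ vanish. The set $\{b>0\}$ lies in the interiors of the terraces. Lemma 4.1 therefore applies to the function $\varphi$ in (4.5).

*Failure of the error bound.* Let

$$
F=\Big\{\sum_{j\ge1}i_j\delta_j:\ i_j\in\{0,\dots,N_j-1\}\Big\}.
$$

A sequence of labels $(i_j)$ determines nested cubes shrinking to a point $\bar x$, and $\varphi(\bar x,0)=w(\bar x)=c:=\sum i_j\delta_j$. Let $z_j$ be the center of the terrace of generation $j$ inside the $(j-1)$th of these cubes. Then $z_j\to\bar x$, and on that terrace $w$ equals

$$
c_j=\sum_{l<j}i_l\delta_l+2N_j\delta_j.
$$

By (4.6), $(N_l-1)\delta_l\le N_l\delta_l-N_{l+1}\delta_{l+1}$. Hence $\sum_{l\ge j}i_l\delta_l\le N_j\delta_j$, and so $0<c_j-c\le2N_j\delta_j$.

Since $h_j\le\ell_j/4$, we have $\varphi=c_j>c$ throughout $B((z_j,0),h_j)$. Consequently

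$$
\frac{\mathbf d((z_j,0),S_c)}{\varphi(z_j,0)-c}\ge\frac{h_j}{2N_j\delta_j}\longrightarrow+\infty
$$

by (4.6). As $\alpha_\varphi\le1$, this proves $F\subseteq\Sigma_\infty(\varphi)$.

*Case (i): $d>k$.* Take $m_j=m$ with $m^d>(4m)^k$, and $\delta_j=m^{-dj}$. Then (4.6) holds and $F=[0,1]$. To obtain all real levels, place copies of $w$ and $b$ on the cubes $3ie_1+[0,1]^d$, $i\in\mathbb Z$. Add to the resulting $w$ a smooth function equal to $i$ near the $i$th cube. Lemma 4.1 still applies, and $\Sigma_\infty(\varphi)$ contains every interval $[i,i+1]$.

*Case (ii): $d\le k$.* Take $m_j=j+1$ and $\delta_j=\ell_j^k/(j^3N_j)$. Then $N_{j+1}\delta_{j+1}\le\delta_j/4$, so (4.6) holds. Two points of $F$ whose labels first differ at position $l$ are at least $\frac34\delta_l$ apart.

Give $F$ the probability measure induced by independent uniform labels. An interval with length in $[\delta_{j+1}/2,\delta_j/2)$ has measure at most $(N_1\cdots N_j)^{-1}$. Moreover,

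$$
\log(N_1\cdots N_j)\sim d\,j\log j,\qquad\log(1/\delta_{j+1})\sim k\,j\log j.
$$

For each $0<s<d/k$, every sufficiently short interval $I$ therefore has measure at most $|I|^s$. The mass distribution principle gives $\dim_HF\ge d/k$. Theorem 4.3(ii) gives the matching upper bound for $\Sigma_\infty(\varphi)$. ∎

*Remark 4.1.* In case (i), the $C^k$ function $w$ has zero gradient at each $\bar x$ and no local maximum there. It thus lacks an error bound at some point of every level in $[0,1]$. Taking $d=k+1$, we see that in the borderline dimensions of Theorem 4.3, error bounds can fail on an interval of levels even though (1.1) is correct at almost every level.

Theorem 4.1 also removes all differentiability of the inner mapping from the finite-dimensional composite-convex case, at the cost of a null set of levels.

**Corollary 4.1.** *The set $\Sigma(\varphi)$ is null in each of the following cases:*

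(a) *$\varphi:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $0\notin\partial\varphi(x)$ for all $x$;*

(b) *$\varphi=f\circ g$, where $f:\mathbb R^m\to\mathbb R$ is convex and $g:\mathbb R^n\to\mathbb R^m$ is continuous and metrically regular at every point.*

**Proof.** In (a), $\tau_\varphi$ is finite everywhere by Theorem 4.2(i). In (b), let $c=\varphi(\bar x)>\inf f$. Then $0\notin\partial f(g(\bar x))$, so $\tau_f(g(\bar x))$ is finite. Metric regularity gives $\mathbf d(x,S_c)\le\kappa\,\mathbf d(g(x),\{f\le c\})$ near $\bar x$, so $\tau_\varphi(\bar x)$ is finite too. Apply Theorem 4.1(i). ∎

By Theorem 4.1(ii), the conclusion in (b) is optimal even for linear $f$ and bi-Lipschitz $g$. We now keep the assumptions of [22, Theorem 4.5] on $g$ and remove the convexity of $f$.

**Theorem 4.5.** *Let $n\ge2$ and let $f:\mathbb R^n\to\mathbb R$ be continuous. Consider the identity*

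$$
\tau_{f\circ g}(\bar x)=\limsup_{\substack{a\to\bar x\\ a\in\operatorname{bd}\{f\circ g\le c\}}}\mathbf e\big(\{h:f'_H(g(a);\nabla g(a)h)\le1\},\ \nabla g(a)^{-1}T^B(\{f\le c\},g(a))\big).\tag{4.7}
$$

*Call $c$ admissible for $f$ if (4.7) holds for every Banach space $X$, every $C^1$ mapping $g:X\to\mathbb R^n$, and every $\bar x$ with $f(g(\bar x))=c$ at which $g$ is metrically regular.*

(i) *For $c$ outside a null set depending only on $f$, (4.7) holds for all such $X,g,\bar x$ for which its left side is finite.*

(ii) *If $f$ is definable, all but finitely many levels are admissible.*

(iii) *Almost every level is admissible for every DC function $f$ on $\mathbb R^n$ if and only if $n\le3$.*

(iv) *Almost every level is admissible for every piecewise $C^k$ function $f$ on $\mathbb R^n$ if and only if $n\le k+1$.*

**Proof.** By Proposition 3.1, the two sides of (4.7) are $\tau_f(g(\bar x))$ and $\alpha_f(g(\bar x))$ for some norm on $\mathbb R^n$. Every norm arises, by taking $g$ to be the identity. Hence $c$ is admissible exactly when $c\notin\Sigma(f)$. The assertions follow from Theorems 4.1, 4.3 and 4.4, with $k=2$ for (iii). ∎

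Two planar examples complete the table of Section 1. The first shows that the finite set in Theorem 4.3(i) can be nonempty.

**Example 4.1.** On the Euclidean plane, let $\varphi(x,y)=\min\{y,\max\{y-x^2,x^4\}\}$. Then $S_0=\{y\le0\}$, and $\varphi=y$ near $(x,0)$ for $x\ne0$. Since $y-x^2\le\varphi\le y$, the gradient at the origin is also $(0,1)$. Hence $\alpha_\varphi(0,0)=1$. For small $x\ne0$, however, $\varphi(x,x^2)=x^4$ and $\mathbf d((x,x^2),S_0)=x^2$. So $\tau_\varphi(0,0)=+\infty$.

The second shows that Lipschitz continuity alone does not restrict $\Sigma_\infty$.

**Example 4.2.** For $z\in\mathbb R^2$, put

$$
\gamma(z)=2[\|z\|_\infty-1]_+,\qquad\Phi(z)=\max\{-\gamma(z),\min\{z_2,\gamma(z)\}\}.
$$

Then $\Phi$ is piecewise affine, vanishes on $[-1,1]^2$, and equals $z_2$ outside $(-2,2)^2$. Only finitely many functions $\Phi'_H(a;\cdot)$ occur, and $\{\Phi'_H(a;\cdot)\le0\}$ is the tangent cone to the sublevel set at $a$. Hoffman's bound [11], applied on each cone of linearity, shows that $\mathbf e_\Phi$ is bounded.

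For $j\ge10$ and $i\in\mathbb Z$, put $r_j=4^{-j}$ and

$$
z_{j,i}=\big(2^{-j}+5r_j\,(i\bmod 5j),\ \ ir_j/j\big).
$$

The squares $z_{j,i}+[-2r_j,2r_j]^2$ are disjoint and accumulate only on the axis $z_1=0$. Define $\varphi(z)=ir_j/j+r_j\Phi((z-z_{j,i})/r_j)$ on these squares and $\varphi(z)=z_2$ elsewhere. This function is Lipschitz. Off the axis it is locally a rescaled translate of $\Phi$, up to a constant. On the axis it has gradient $(0,1)$, since $\varphi(z)-z_2=O(z_1^2)$. Thus $\mathbf e_\varphi$ is bounded on $\mathbb R^2$.

Given $c\in\mathbb R$, choose $i=i(j)$ with $0<ir_j/j-c\le r_j/j$. Then $z_{j,i}\to(0,c)$ and

$$
\mathbf d(z_{j,i},S_c)\ge r_j\ge j\,(\varphi(z_{j,i})-c).
$$

Hence $\Sigma_\infty(\varphi)=\mathbb R$.

## 5 Conclusions

The primal formula of [22] both computes a finite modulus and decides whether the modulus is finite. For continuous functions on $\mathbb R^n$, it performs the first task at almost every level without any Shapiro assumption, and for $n\ge2$ the null exceptional set cannot be reduced. The second task needs structure. For $n\ge2$, it is performed at almost every level for all DC functions exactly up to dimension three, and for all piecewise $C^k$ functions exactly up to dimension $k+1$. The proofs use finite-dimensional compactness, and we make no claim about outer functions on infinite-dimensional spaces.
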